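\documentclass{llncs}

\usepackage{geometry}
\usepackage{amsmath,amssymb}

\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\coNP}{\textbf{coNP}}

\begin{document}

\title{Memoryless Objectives in Counter Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider finite turn-based stochastic games, with real probabilities, whose
transitions update $d$ integer counters. We ask which objectives give both
players pure memoryless optimal strategies in every such game. We treat
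{\em counter objectives}: Borel tail objectives whose outcome on a finite
Markov chain is determined by the distribution of the counter change between
two visits to a state.
For every $d$, we classify the memoryless counter objectives by their outcomes
on all chains in which the counters can reach the whole of $\Z^d$. No continuity
is assumed, and critical chains, such as those of zero drift, are included.
The outcome is the sign of the first non-zero entry in a fixed, possibly
transfinite, list of derivatives of the chain's cumulant generating function,
or a fixed default if all entries vanish. The list obeys a simple closure
condition, and conversely every such list is realised by a memoryless objective.
For one counter we classify the outcomes on {\em all} finite chains. The
non-trivial objectives form a one-parameter family, up to finitely many
choices for each parameter, and the limit objectives of Br\'azdil, Bro\v{z}ek
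and Etessami lie at its midpoint. For each fixed finite list with rational
data, the value problem is in $\NP\cap\coNP$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Most algorithms for finite stochastic games rest on a proof that both players
have pure memoryless optimal strategies. Such proofs are classical for
reachability, parity and mean payoff. On the way to solving qualitative
termination of one-counter games, Br\'azdil, Bro\v{z}ek and
Etessami~\cite{BBE10} added the {\em limit objectives}, which ask whether the
$\liminf$ or $\limsup$ of a counter is infinite. On a Markov chain with non-zero
drift, these objectives merely test the sign of the drift. Their interest lies
in the critical case of zero drift, where they differ from one another and where
almost-sure termination is delicate. Some of them fall outside Gimbert's
submixing criterion~\cite{G07} and needed proofs of their own. This raises
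a general question: which objectives of counters admit memoryless strategies, and
what may they do in critical cases?

We consider games between Max and Min in which each transition carries an
{\em increment} in $\{-1,0,1\}^d$. An {\em objective} is a Borel set of increment
sequences, whose probability Max maximizes and Min minimizes. It is a {\em tail}
objective if finite prefixes do not affect membership. It is {\em memoryless} if
both players have pure memoryless optimal strategies in every finite game.

By a {\em chain} we mean a finite, strongly connected Markov chain with
increments. On a chain, a tail objective has probability $1$ or $0$, and we call
Max or Min, respectively, the {\em winner} of the chain. For a memoryless
tail objective, the winners of chains determine the values of all games, so they are
what has to be classified. The {\em excursion law} of a state is the distribution
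of the total increment between two consecutive visits to it.
A \textbf{counter objective} is a tail objective for which two chains have the
same winner whenever a state of one and a state of the other have the same
excursion law. The limit objectives and the objective ``mean payoff $>0$''
of~\cite{BBE10} are examples. Objectives that measure elapsed time, such as
``mean payoff $>1/2$'', are not. A chain is {\em spanning} if every vector of
$\Z^d$ is the total increment of a closed path through a fixed state.
Equivalently, its graph of configurations is strongly connected.

For a chain $M$ and $\theta\in\R^d$, multiply the probability of each transition
with increment $x$ by $e^{\theta\cdot x}$. Let $A_M(\theta)$ be the resulting
matrix, $\rho_M(\theta)$ its spectral radius, and
\[
\Lambda_M(\theta):=\log\rho_M(\theta)\ .
\]
This function is analytic. Its derivatives at $0$ are the drift, the asymptotic
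covariances, and the higher cumulants of the counters.

A {\em test} is a functional $f\mapsto (p(\partial)f)(\theta)$, where
$p\in\R[X_1,\dots,X_d]$ is non-zero and $\theta\in\R^d$ is the {\em base point}.
A \textbf{list} is a well-ordered sequence of tests, $(T_\xi)$, with the following
closure property: whenever $p$ occurs with base point $\theta$, each
$\partial p/\partial X_i$ is a linear combination of polynomials occurring earlier
with base point $\theta$. A list also names a {\em default} player. Its
{\em verdict} on $M$ is Max if the first non-zero number $T_\xi(\Lambda_M)$ is
positive, Min if it is negative, and the default if there is none.

\begin{theorem}{\bf (Classification)}\label{thm:main}
Let $d\geq1$.
\begin{enumerate}
\item[(a)] For every memoryless counter objective there is a list whose verdict
on every spanning chain is the winner of that chain.
\item[(b)] For every list there is a memoryless counter objective under which the
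winner of every chain is the verdict of the list.
\end{enumerate}
\end{theorem}

For example, $\Lambda(0),\ \partial_1\Lambda(0),\ \partial_2\Lambda(0),\
\partial_1\partial_2\Lambda(0)$ is a list. It compares two drifts with zero
lexicographically, and if both vanish, it asks whether the counters are positively
correlated. One may continue with third cumulants, move to another base
point, return to the first, and give each new test either sign. All these
objectives are memoryless, and on spanning chains there are no others. Lists may
be infinite, but on a fixed graph only finitely many tests matter. In particular,
for any memoryless counter objective, the probability assignments on a spanning
graph that Max wins form a semialgebraic set (Lemma~\ref{lem:semialg}).

For one counter we remove the restriction to spanning chains. Call a chain
{\em flat} if all its cycles have total increment $0$. A non-flat chain has
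{\em bias} $1$ if it has no negative cycle, and bias $0$ if it has no positive
cycle. Otherwise $\Lambda_M$ has two zeros counted with multiplicity, $0$ and
$\gamma$, and the bias is $1/(1+e^{\gamma})$. Up to sign, $\gamma$ is the
Cram\'er--Lundberg exponent of ruin theory. The simple random walk that goes up
with probability $b$ has bias $b$.

\begin{theorem}{\bf (One counter)}\label{thm:one}
Let $d=1$. An assignment of winners to all chains comes from a memoryless counter
objective iff it is constant or has the following form. The interval $[0,1]$ is
partitioned into two non-empty intervals (possibly points), one for each player.
Each non-flat chain is won by the owner of its bias. All flat chains are won by
the same, arbitrarily chosen, player.
\end{theorem}

The limit objectives are precisely the case where the cut is at $1/2$. For
$\liminf=+\infty$ and $\liminf>-\infty$, Max owns $(1/2,1]$. For
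$\limsup=+\infty$ and $\limsup>-\infty$, Max owns $[1/2,1]$. The two members of
each pair differ on flat chains, and complements give the remaining four cases.
The upper bound proved for these objectives in~\cite{BBE10} extends as follows.

\begin{theorem}\label{thm:complexity}
Fix a finite list whose polynomials have rational coefficients and whose base
points have all $e^{\theta_i}$ rational, and take its objective from
Theorem~\ref{thm:main}(b). For games with rational probabilities, comparing the
value with a rational threshold is in $\NP\cap\coNP$. For one-player games the
value is computable in polynomial time.
\end{theorem}

\paragraph{Related work.}
For tail objectives, submixing suffices for Max to have memoryless optimal
strategies, in Markov decision processes~\cite{G07} and in games~\cite{GK}.
Gimbert and Zielonka~\cite{GZ} reduce the two-player question to the two
one-player questions, and we use their theorem. Bouyer, Oualhadj, Randour and
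Vandenhove~\cite{BORV} give necessary and sufficient conditions, monotony and
selectivity. These are criteria for a given objective, and they do not describe
the objectives that meet them. Explicit descriptions are known for tail objectives
on infinite deterministic graphs~\cite{CN06}, for weighted averages in
deterministic games~\cite{CDS11}, and for continuous payoffs in Markov decision
processes~\cite{K21}. Non-constant tail payoffs are never continuous in that sense.
For tail objectives on finite deterministic graphs, Kozachinskiy~\cite{K22}
proposed a description by ordered groups.

Individual tests are familiar in control theory. The number $\Lambda_M(\theta)$
is the risk-sensitive criterion of Howard and Matheson~\cite{HM72}.
Mandl~\cite{M71} breaks ties in the mean by the variance, and Jaquette~\cite{J73}
compares moments of discounted returns lexicographically. Those criteria rank
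distributions, whereas Theorem~\ref{thm:main}(b) produces a single event of runs.
Part~(a) resembles representation theorems for lexicographic utility~\cite{H54}
and for monotone additive statistics~\cite{MPST24}, but its axioms have to be
extracted from memorylessness. Its proof uses Krivine's
Positivstellensatz~\cite{K64}, and functionals on an ideal that are multiplicative
over the ring, as in~\cite{BSS12}.

\paragraph{Open problems.}
For $d\geq2$, Theorem~\ref{thm:main}(a) does not determine the winners of
non-spanning chains. Lists alone will not suffice there. Already for $d=1$, the
objective in which Max owns only the bias $1$ is constant on spanning chains.
We also do not treat tail objectives that are not counter objectives.

\paragraph{Outline of paper.}
Section~\ref{sec:prelim} contains definitions. Sections~\ref{sec:nec}
and~\ref{sec:suf} prove the two parts of Theorem~\ref{thm:main}, and
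Section~\ref{sec:one} proves Theorem~\ref{thm:one}. The appendix proves two
auxiliary lemmas and Theorem~\ref{thm:complexity}.

\section{Preliminaries}
\label{sec:prelim}

\begin{definition}
A \textbf{game} has a finite set of states, each owned by Max or Min. Each state
has its own finite non-empty set of {\em actions}, and each action $a$ carries a
real probability distribution on states. A pair $(a,v)$ of positive probability
is a {\em transition}, and has an increment in $\{-1,0,1\}^d$. A game in which one
player owns all states is a \textbf{Markov decision process (MDP)}. A strongly
connected game with one action per state is a \textbf{chain}.
\end{definition}

This includes simple stochastic games with rewards on transitions. General
strategies may use the history and may randomize. Memoryless strategies are always
pure. A {\em basic chain} of an MDP is a bottom strongly connected component (BSCC)
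under a memoryless strategy. A {\em sub-MDP} retains some states, and at each of
them some actions that cannot leave the retained states. An {\em end component} is
a strongly connected sub-MDP. We say that a chain {\em wins} if its winner is Max,
and {\em loses} otherwise. That every chain has a winner is the zero-one law for
tail objectives, see~\cite{BBE10}.

\begin{fact}\label{fact:lift}
(See~\cite{GZ}.) If the player has a memoryless optimal strategy in every MDP of
Max and in every MDP of Min, then the objective is memoryless.
\end{fact}

\begin{fact}\label{fact:krivine}
(See~\cite{K64,BSS12}.) Let $P$ be a subset of a commutative $\R$-algebra that
contains $\R_{\geq0}$ and is closed under sums and products. Suppose that for every
element $g$ there is an integer $n$ with $n+g\in P$. If $\chi(g)>0$ for every
algebra homomorphism $\chi$ to $\R$ that is non-negative on $P$, then $g\in P$.
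\end{fact}

\begin{lemma}\label{lem:leibniz}
Let $T_\xi$ be a test of a list, with base point $\theta$. Let $I_\xi$ be the set
of formal power series at $\theta$ annihilated by all earlier tests with this base
point. Then $I_\xi$ is an ideal, and $T_\xi(gf)=g(\theta)T_\xi(f)$ for all
$f\in I_\xi$ and all $g$. The first test at any base point is a multiple of
evaluation.
\end{lemma}

\begin{proof}
The span of the earlier polynomials at $\theta$ is closed under differentiation,
and contains all proper derivatives of the polynomial $p$ of $T_\xi$. Now use the
Leibniz formula
$p(\partial)(gf)=\sum_\alpha \partial^\alpha g\cdot p^{(\alpha)}(\partial)f/\alpha!$.
\qed
\end{proof}

We identify a finite measure $s$ on $\Z^d$ with the function
$s(\theta)=\sum_x s(\{x\})e^{\theta\cdot x}$, which may take the value $\infty$.
Thus products are convolutions, $s(0)$ is the total mass, and $1$ is the point mass
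at the origin. We write $z^x$ for the point mass at $x$, and $\cL$ for the ring of
Laurent polynomials in $z$.

Fix a state $o$ of a chain $M$, with excursion law $\mu$, and put $A=A_M$. Delete
row and column $o$ from $A$ to get $B$. Let $F_v$ be the law of the total increment
from $v$ until $o$ is reached, with $F_o=1$. The spectral radius of $B$ is less
than $\rho_M$. Where it is at least $1$, we have $\mu=\infty$. Elsewhere $F$ is
finite and
\begin{equation}\label{eq:passage}
AF-F=(\mu-1)\,e_o\ ,
\end{equation}
where $e_o$ is the unit vector at $o$. For the left Perron vector $\ell$ of $A$ and
any vector $y$, we have
\begin{equation}\label{eq:perron}
(\rho_M-1)\,\ell y=\ell\,(Ay-y)\ .
\end{equation}
Taking $y=F$ shows that $\mu-1$ always has the sign of $\Lambda_M$, and that near
a zero the two differ by a positive analytic factor. By Lemma~\ref{lem:leibniz},
{\em verdicts can be computed from $\mu-1$, or from $\rho_M-1$, in place of
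$\Lambda_M$}. In particular they depend only on the excursion law.

\section{From objectives to lists}
\label{sec:nec}

Call an assignment of winners to chains {\em consistent} if it depends only on
excursion laws and has the following property. Whenever all basic chains of an MDP
have the same winner, so does every BSCC under a randomized finite-memory
strategy. A memoryless counter objective gives a consistent assignment: hand the
MDP to the other player, who can do no better than with a memoryless strategy.
In this section we fix a consistent assignment and use nothing else.

\subsection{Laws}

Let $\cS$ be the set of finite non-negative measures generated from the finitely
supported ones by sums, products, and $s\mapsto s^*=\sum_{k\geq0}s^k$ for $s(0)<1$.
A {\em law} is an element of $\cS$ of mass $1$. By the usual translations between
expressions and automata, the laws are exactly the excursion laws of chains, so
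each has a winner. Each law is also the total increment of a {\em gadget}, that is,
a finite Markov chain run from an entry to an almost surely reached exit. We connect
gadgets by transitions of increment $0$.

Every $s\in\cS$ has the form $u^{T}(\sum_kN^k)v$, where the entries of $u,N,v$ are
Laurent polynomials with non-negative coefficients. After removing useless
indices, $s(\theta)$ is finite iff $N(\theta)$ has spectral radius below $1$. This
has two consequences.
\begin{enumerate}
\item[(S1)] The set where $s$ is finite is open, and $s=g/q$ with $g,q\in\cL$,
where $1/q\in\cS$ is finite wherever $s$ is. Indeed, take $q=\det(I-N)$. By
Cramer's rule, $1/q=\prod_i((I-N_i)^{-1})_{ii}$ for the leading $i\times i$ blocks
$N_i$ of $N$.
\item[(S2)] $s$ is an increasing limit of finitely supported $s_n\in\cS$ with
$s-s_n\in\cS$.
\end{enumerate}
We call $s$ a {\em component} of $t$ if $t-\eps s\in\cS$ for some $\eps>0$.

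A {\em walk} is a finite-state randomized controller that runs gadgets one after
another, may observe their states, and halts almost surely. The laws of these
gadgets are its {\em steps}. The law of the walk is that of its total increment.

\begin{lemma}\label{lem:rules}
The following hold, also with winning and losing exchanged.
\begin{enumerate}
\item[(a)] If $\mu'-1$ is a positive multiple of $\mu-1$ and the law $\mu$ wins,
then the law $\mu'$ wins.
\item[(b)] A walk with winning steps wins, provided that it takes a step with
positive probability. In particular, winning laws are closed under mixtures and
products.
\item[(c)] Inserting gadgets for winning laws at states of a winning chain gives a
winning chain. In particular, if $s_i\in\cS$ and the laws $\sum_is_i$ and
$\lambda_i$ win, then $\sum_is_i\lambda_i$ wins.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $0<c<1$. Let a state loop with probability $1-c$ and otherwise move to
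the entry of a gadget for $\mu$, which leads back to the state. This chain has both
excursion laws $1-c+c\mu$ and $\mu$. For (b), apply consistency to the MDP with one
controlled state offering the steps as loops, and use (a) for the event that no
step is taken. For (c), make the inserted gadgets optional loops. The basic chains
of this MDP are the loops and, up to transitions of increment $0$, the original
chain.
\qed
\end{proof}

A {\em repetition} of a law $\mu$ is a non-empty product of factors of the form
$\mu$ or $(1-\kappa)(\kappa\mu)^*$, with $0<\kappa<1$. It has the same winner as
$\mu$. A law $\lambda$ {\em overrides} $\mu$ if no proper mixture of $\mu$ and
$\lambda$ has the winner of $\mu$.

\begin{lemma}\label{lem:override}
If $\lambda$ overrides $\mu$, then it overrides every repetition $\mu'$ of $\mu$.
\end{lemma}

\begin{proof}
Say that $\mu$ wins, so that $\lambda$ loses. Take the walk generating $\mu'$. For
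small $p>0$, replace its step by $(1-p)\mu+p\lambda$, replace each $\kappa$ by
$\kappa/(1-p)$, and halt after the first step drawn from $\lambda$. The new walk
loses. Its law is $(1-\eps)\mu'+\eps\,\nu\lambda$, where $\eps\to0$ as $p\to0$, and
$\nu$ is $1$ or a winning walk with step $\mu$. By Lemma~\ref{lem:rules}(c),
$(1-\eps)\mu'+\eps\lambda$ loses. Since $\eps$ is arbitrarily small and $\lambda$
loses, all proper mixtures lose.
\qed
\end{proof}

A law $\beta$ is {\em spanning} if its support generates $\Z^d$ as a monoid. These
are the excursion laws of spanning chains. Every monomial is then a component of a
power of $\beta$, so the sets $\{\theta\mid\beta(\theta)\leq c\}$ are compact. Put
\[
K(\beta):=\{\theta\mid\beta(\theta)\leq1\},\qquad
\cS_\beta:=\{s\in\cS\mid s\text{ is finite on }K(\beta)\},\qquad
\cR_\beta:=\cS_\beta-\cS_\beta\ .
\]
Then $\cR_\beta$ is a ring containing $\cL$ and all repetitions of $\beta$. By (S1)
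and compactness, each $s\in\cS_\beta$ is finite on $\{\beta\leq c\}$ for some $c>1$.

\begin{lemma}\label{lem:positive}
Let $\beta$ be a spanning law.
\begin{enumerate}
\item[(a)] Let $\mathfrak a$ be an ideal of $\cR_\beta$ containing $1-\beta$. If
$h\in\cR_\beta$ is positive at every common zero of $\mathfrak a$ in $K(\beta)$, then
there are $s,s'\in\cS_\beta$ with $s\equiv h$ and $ss'\equiv1$ modulo $\mathfrak a$.
\item[(b)] Every $s\in\cS_\beta$ is a component of a repetition of $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c\geq1$, and let $\cS^c$ consist of the elements of $\cS$ finite on
$K^c:=\{\beta\leq c\}$. We claim that every $h\in\cS^c-\cS^c$ that is positive on
$K^c$ has the form
\begin{equation}\label{eq:certificate}
h=\sum\nolimits_{k=0}^{m}s_k\,(1-\beta/c)^k\qquad\text{with }s_k\in\cS^c .
\end{equation}
Let $P$ be the semiring of all such sums. It contains $1-(\beta/c)^n$ for all $n$,
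and hence, for every $x$, some $1-\eps z^x$ with $\eps>0$. So Fact~\ref{fact:krivine}
applies to $P\cap\cL$. A homomorphism that is non-negative on $P\cap\cL$ is
evaluation at some $\theta$, and $\theta\in K^c$ by (S2). Write $h=g/q$ using (S1).
Then $g$ is positive on $K^c$, so $g\in P$, and hence $h\in P$.

(a) By compactness, adding a large sum of squares from $\mathfrak a$ makes $h$
positive on $K(\beta)$. Then (\ref{eq:certificate}) with $c=1$ gives $h\equiv s_0$.
Next apply (\ref{eq:certificate}) to $1-\eps h$ for small $\eps>0$, and let $t$ be
the term with $k=0$. We have $t\equiv1-\eps h$, and $t<1$ on $K(\beta)$. Take
$s'=\eps t^*$.

(b) Choose $c>1$ with $s\in\cS^c$, and a constant $C$ exceeding $s$ on $K^c$. Put
$G=(\beta/c)^*$. By (\ref{eq:certificate}), $(C-s)G^m\in\cS$ for some $m\geq1$.
Hence $CG^m-s=(C-s)G^m+s(G^m-1)\in\cS$.
\qed
\end{proof}

\subsection{Extending a list}

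A law $\mu$ is a {\em tie} of a list if all tests vanish on $\mu-1$. Ties are closed
under mixtures, products and repetition.

\begin{proposition}\label{prop:extend}
Consider a list that starts with evaluation at $0$. Suppose that some spanning
tie wins and another loses. Then finitely many tests can be appended so that at
least one spanning tie ceases to be a tie, and every such law has its winner as
its verdict.
\end{proposition}

\begin{proof}
Let $J\subseteq\cL$ be the ideal annihilated by the list. Choose generators
$f_1,\dots,f_m$ of $J$, and let $Z\subseteq\R^d$ be their set of common zeros. It
contains all base points. By (S1), every tie $\mu$ satisfies $\mu-1=f/q$ with
$f\in J$. For a spanning tie $\beta$, let $\cT_\beta$ be the convex set of ties in
$\cS_\beta$. These are the laws in $\cS_\beta$ that are congruent to $1$ modulo
$J\cR_\beta$.

\smallskip\noindent{\em Step 1: zeros of $J$.}
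For a tie $\mu$ and $\theta\in Z$, the value $\mu(\theta)$ is $1$ or $\infty$. So
\[
Y(\mu):=\{\theta\in Z\mid\mu(\theta)<\infty\}=\{\theta\in Z\mid\mu(\theta)\leq1\}
\]
is open and closed in $Z$. The set $Z$ has finitely many connected components,
being semialgebraic in the coordinates $e^{\theta_i}$. Mixing two ties intersects
their sets $Y(\cdot)$. Hence there is a least such set, $Y_+$, among winning
spanning ties, and a least one, $Y_-$, among losing spanning ties.

If there is $\theta\in Y_-\setminus Y_+$, append evaluation at $\theta$. Among
spanning ties, this test is never negative, vanishes on all losers, and is positive
on some winner, so we are done. The case $Y_+\not\subseteq Y_-$ is symmetric.

From now on $Y_+=Y_-=:Y$. Every spanning tie $\mu$ has $Y\subseteq K(\mu)$, and we
call it {\em minimal} if $Y(\mu)=Y$.

\smallskip\noindent{\em Step 2: some winning and some losing minimal tie are
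components of each other.}
Suppose not. Then the following holds.
\begin{quote}
$(*)$ If $\mu$ is minimal and $\lambda\in\cT_\mu$, then every proper mixture of
$\mu$ and $\lambda$ has the winner of $\mu$.
\end{quote}
Indeed, $\lambda$ is a component of a repetition $\mu'$ of $\mu$. The minimal ties
$\mu'$ and $(\mu'+\lambda)/2$ are components of each other, so they have the same
winner. By Lemma~\ref{lem:override}, some proper mixture of $\mu$ and $\lambda$ has
the winner of $\mu$. All proper mixtures are minimal and are components of each
other, which gives $(*)$.

Now let $\mu$ be a winning and $\nu$ a losing minimal tie. We cannot apply $(*)$
directly, since $\nu$ may be infinite on part of $K(\mu)$. Instead we deform the
tail of $\nu$. Take a chain with excursion law $\nu$, with $A,B,F,o$ as
in~(\ref{eq:passage}), and put $q=\det(I-B)$. The Laurent polynomials $q$ and $qF_v$
are positive on $Y$. Lemma~\ref{lem:positive}(a) gives laws $F'_v\in\cS_\mu$ with
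$qF'_v\equiv qF_v$ modulo $J\cR_\mu$.

For $r\in[0,1]$, modify the chain as follows. At each visit to a state $v\neq o$,
with probability $r$ it runs a gadget for $F'_v$ and returns to $o$. With vectors
indexed by the states other than $o$, the new excursion law satisfies
\[
\nu_r-\nu=r\,A(o,\cdot)\,\bigl(I-(1-r)B\bigr)^{-1}(F'-F)
\]
near every base point. So $\nu_r$ is a tie. Choose $c>1$ such that all $F'_v$ are
finite on $\{\mu\leq c\}$, and put
\[
\mu':=(1-1/c)(\mu/c)^*,\qquad \lambda_r:=(\mu'+\nu_r)/2\ .
\]
Every $\lambda_r$ is minimal. The set
$\{(r,\theta)\mid\lambda_r(\theta)\leq1\}$ is bounded, and it is closed by Fatou's
lemma. On this set all $F'_v$ are finite and $(1-r)B(\theta)$ has spectral radius
below $1$. By compactness, $\lambda_{r'}$ is finite on $K(\lambda_r)$ whenever
$|r-r'|$ is below a fixed positive bound. By $(*)$, both $\lambda_r$ and
$\lambda_{r'}$ then have the winner of their average. So all $\lambda_r$ have the
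same winner.

Since $\nu_1\in\cT_{\mu'}$, the law $\lambda_1$ wins by $(*)$. Hence
$\lambda_0=(\mu'+\nu)/2$ wins, and by Lemma~\ref{lem:override}, $\nu$ does not
override $\mu$. Symmetrically, $\mu$ does not override $\nu$. So one proper mixture
of $\mu$ and $\nu$ wins and another loses, contrary to our supposition.

\smallskip\noindent{\em Step 3: a separating functional.}
Let $\mu,\nu$ be a pair given by Step~2. Replace them by $((1+\mu)/2)^n$ and
$((1+\nu)/2)^n$, with $n$ so large that every monomial of every $f_i$ is a component
of both. Then $\mu$ and $\nu$ lie in the relative interior of a polytope of minimal
ties whose directions include $f_1,\dots,f_m$. The winners and the losers in this
polytope are convex sets, so a non-constant affine function is non-negative on the
former and non-positive on the latter. It vanishes at some relatively interior point
$\beta$. Let $h$ be a direction in which it increases. There is $\eps_0>0$ such
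that for $0<\eps\leq\eps_0$ the laws $\beta\pm\eps h$ belong to $\cT_\beta$, and
\begin{equation}\label{eq:robust}
\beta+\eps h\pm\eta f_i\ \text{ win},\qquad \beta-\eps h\pm\eta f_i\ \text{ lose},
\qquad\text{for all $i$ and all small }\eta\geq0 .
\end{equation}

We claim that, given $\lambda\in\cT_\beta$, for small $\eps$ it overrides neither
$\beta+\eps h$ nor $\beta-\eps h$. By symmetry consider $\alpha:=\beta+\eps h$. Since
$\alpha\geq(1-\eps/\eps_0)\beta$, we have $\lambda\in\cT_\alpha$ for small $\eps$.
Write $\lambda-1=\sum_i(s_i-s'_i)f_i$ with $s_i,s_i'\in\cS_\alpha$. By
Lemma~\ref{lem:positive}(b), some repetition of $\alpha$ has the form
$\alpha'=t+\delta\sum_i(s_i+s'_i)$, with $t\in\cS$ and $\delta>0$. By
(\ref{eq:robust}) and Lemma~\ref{lem:rules}(c), for small $\eta>0$ the law
\[
t\alpha+\delta\sum\nolimits_i\bigl(s_i(\alpha+\eta f_i)+s'_i(\alpha-\eta f_i)\bigr)
=\alpha'\alpha+\delta\eta(\lambda-1)
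\]
wins. By Lemma~\ref{lem:rules}(a), a proper mixture of $\alpha'\alpha$ and $\lambda$
wins. The claim follows from Lemma~\ref{lem:override}.

We use the following elementary observation twice. If $U,U'$ are affine functions
on a convex set, $U$ takes both signs, and $UU'\geq0$, then $U'$ is a non-negative
multiple of $U$. (On a polytope where $U$ takes both signs, the hyperplane $U=0$
meets the relative interior, and $U'$ must vanish there.)

Consider any polytope in $\cT_\beta$ containing $\beta\pm\eps_0h$, and a
non-constant affine function $U$ on it that is non-negative on winners and
non-positive on losers. Then $U(\beta+\eps h)=\kappa\eps$ for $|\eps|\leq\eps_0$,
with $\kappa\geq0$. If $\kappa$ were $0$, any $\lambda$ with $U(\lambda)\neq0$ would
contradict the claim. So we may normalize $\kappa=1$. By the observation, the
functions for different polytopes agree. They define an affine function $U$ on
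$\cT_\beta$ such that
\begin{equation}\label{eq:decides}
U(\lambda)>0\ \Longrightarrow\ \lambda\text{ wins},\qquad
U(\lambda)<0\ \Longrightarrow\ \lambda\text{ loses}.
\end{equation}
Lemma~\ref{lem:rules}(a) gives $U(1)=0$. The set $\cT_\beta-1$ spans $J\cR_\beta$:
by Lemma~\ref{lem:positive}(b), for each $f$ in this ideal there are a repetition
$\beta'$ of $\beta$ and $\delta>0$ with $\beta'+\delta f\in\cT_\beta$. Hence
$L(\lambda-1):=U(\lambda)$ extends to a non-zero linear functional $L$ on
$J\cR_\beta$. Note that $L(\beta-1)=0$.

\smallskip\noindent{\em Step 4: $L$ is a test.}
Let $s\in\cS_\beta$. Mix a small amount of a repetition of $\beta$ having $s$ as a
component with a suitable point of the segment between $\beta\pm\eps_0h$. This gives
$\omega\in\cT_\beta$ and $\delta>0$ such that $U(\omega)=0$ and
$\omega\pm\eps h-\delta s\in\cS$ for all small $\eps$. If $U(\lambda)>0$, then
$\omega+\eps h+\delta s(\lambda-1)$ wins by Lemma~\ref{lem:rules}(c). Letting
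$\eps\to0$ gives $L(s(\lambda-1))\geq0$. Symmetrically, $U(\lambda)<0$ implies
$L(s(\lambda-1))\leq0$. By the observation, there is $\chi(s)\geq0$ with
$L(sf)=\chi(s)L(f)$ for all $f\in J\cR_\beta$.

The map $\chi$ extends to an algebra homomorphism $\cR_\beta\to\R$. On $\cL$ it is
evaluation at some point $\theta$. By (S2), every element of $\cS_\beta$ is finite at
$\theta$. Applied to $(\beta/c)^*$ for all $c>1$, this gives $\theta\in K(\beta)$. By
(S1), $\chi$ is evaluation at $\theta$ on all of $\cR_\beta$. Thus
\begin{equation}\label{eq:mult}
L(gf)=g(\theta)L(f)\qquad(g\in\cR_\beta,\ f\in J\cR_\beta)\ .
\end{equation}

Suppose that $\theta\notin Y$. Then $\theta\notin Z$, so some $f_i(\theta)\neq0$.
Computing $L(f_if)$ in two ways shows that $L(f)=\kappa f(\theta)$ for a constant
$\kappa\neq0$. We append this test.

Suppose that $\theta\in Y$. Let $\mathfrak m\subseteq\cL$ be the ideal of $\theta$.
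By the Artin--Rees lemma, $J\cap\mathfrak m^n\subseteq\mathfrak mJ\subseteq\ker L$
for some $n$. So $L|_J$ extends to a functional on $\cL$ vanishing on
$\mathfrak m^n$, that is, to a test $p(\partial)$ at $\theta$. Taking $g=z^x$ in
(\ref{eq:mult}) shows that the operators given by $p(X+x)-p(X)$, for $x\in\Z^d$,
annihilate $J$ at $\theta$. These differences span the same space as the proper
derivatives of $p$. Append a basis of this space, adapted to the degree and in order
of increasing degree, and then append $p$. The result is a list. Every spanning tie
$\mu=1+f/q$ is finite at $\theta$. So all appended tests but the last vanish on
$\mu-1$, and the last gives $L(f)/q(\theta)$.

In either case the spanning law $\beta+\eps_0h$ ceases to be a tie.

\smallskip\noindent{\em Step 5: the new verdicts are correct.}
So far we know this only on $\cT_\beta$. Let $\mu$ be any spanning tie of the old
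list on which the last new test is negative. We show that $\mu$ loses; the positive
case is symmetric.

Take a chain $M$ with excursion law $\mu$, with $A,B,F,o$ as in (\ref{eq:passage}),
and put $q=\det(I-B)$. The vector $w=qF/q(0)$ has entries in $\cL$ that are positive
on $Y$ and equal to $1$ at $0$. The entries of $Aw-w$ lie in $J$. Fix $E\in J$ with
$L(E)=1$. We choose a real vector $t$ such that $y=w+tE$ is positive on
$Y\cup\{\theta\}$ and
\begin{equation}\label{eq:strict}
L\bigl((Ay-y)_v\bigr)<0\qquad\text{for every state }v .
\end{equation}
If $\theta\notin Y$, choose $t$ so that $y(\theta)$ is a positive Perron vector of
$A(\theta)$. The left side of (\ref{eq:strict}) is then
$\kappa(\rho_M(\theta)-1)y_v(\theta)<0$. If $\theta\in Y$, then
$L(Ay-y)=L(Aw-w)+(A(\theta)-I)t$. The vector $L(Aw-w)$ is a negative multiple of
$e_o$, and the range of $A(\theta)-I$ is the hyperplane annihilated by the positive
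vector $\ell(\theta)$. So again a suitable $t$ exists.

By (\ref{eq:mult}), $\ker L$ is an ideal of $\cR_\beta$ whose common zeros in
$K(\beta)$ lie in $Y\cup\{\theta\}$. It contains $1-\beta$, and its elements vanish
at $0$. By Lemma~\ref{lem:positive}(a) we may replace each $y_v$ by a congruent law in
$\cS_\beta$, and find laws $x_v\in\cS_\beta$ with $x_vy_v\equiv1$ modulo $\ker L$.
Then $y_vx_v$ and $x_v(Ay)_v$ belong to $\cT_\beta$, with $U(y_vx_v)=0$ and
$U(x_v(Ay)_v)<0$. Multiply each $x_v$ by $\beta+\eps h$, for small $\eps>0$. By
(\ref{eq:decides}) and (\ref{eq:mult}), now
\[
y_vx_v\ \text{ wins}\qquad\text{and}\qquad x_v(Ay)_v\ \text{ loses},
\qquad\text{for every state }v .
\]
Form $M'$ from $M$ by running a gadget for $y_v$ and then one for $x_v$ at every
arrival in $v$. Cut the runs of $M'$ between these two gadgets. This exhibits an
excursion law of $M'$ as a walk with steps $x_v(Ay)_v$, so $M'$ loses. If $M$ won,
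then $M'$ would win by Lemma~\ref{lem:rules}(c). Hence $M$ loses.
\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(a).}
Start with evaluation at $0$ and apply Proposition~\ref{prop:extend} repeatedly,
taking unions at limit stages. The set of spanning ties shrinks strictly at each
application, so the recursion stops. All remaining spanning ties then have the same
winner, which we take as the default.
\qed

\section{From lists to objectives}
\label{sec:suf}

Fix a list. In this section, ``wins'' and ``loses'' refer to its verdicts. For an
action $a$ at a state $u$, let $A_a$ be the row that $a$ contributes to a matrix
$A_M$. For a vector $y$, write $\Delta_ay:=A_ay-y_u$. The next two lemmas are proved
in the appendix.

\begin{lemma}\label{lem:semialg}
On a fixed strongly connected graph with increments, only finitely many tests are
ever the first non-zero test, and the winning probability assignments form a
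semialgebraic set.
\end{lemma}

\begin{lemma}\label{lem:potential}
Consider an MDP that is a disjoint union of end components. The following hold, also
with every $\geq$ replaced by $\leq$.
\begin{enumerate}
\item[(a)] If $\rho_M(\theta)\geq1$ for all basic chains $M$, then some positive real
vector $y$ satisfies $(\Delta_ay)(\theta)\geq0$ for all $a$.
\item[(b)] Let $T_\xi$ be a test that is not the first at its base point $\theta$. Let
$y$ be a vector of formal power series, positive at $\theta$, with
$\Delta_ay\in I_\xi$ for all $a$. If $T_\xi(\Lambda_M)\geq0$ for all basic chains $M$,
then adding suitable elements of $I_\xi$ to the entries of $y$ makes
$T_\xi(\Delta_ay)\geq0$ for all $a$.
\end{enumerate}
\end{lemma}

A {\em play} of an MDP is the distribution of the run under some initial distribution
and some strategy. The distribution of its increment sequence is a {\em process} of
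the MDP. The next proposition has to handle infinite memory, because one MDP can
imitate another in complicated ways; trace refinement between MDPs is even
undecidable~\cite{FKS}.

\begin{proposition}\label{prop:disjoint}
If all basic chains of the MDP $\cA$ win and all those of $\cB$ lose, then $\cA$ and
$\cB$ have no common process.
\end{proposition}

\begin{proof}
Take a counterexample with the fewest actions. A {\em pair} is a play of $\cA$
together with a play of $\cB$ having the same process. By minimality, every pair uses
every action. The set of pairs is weakly compact, convex and closed under the shift,
so it contains a stationary pair. Hence every transition lies on a cycle, and both
MDPs are disjoint unions of end components.

Let $\pi(x)$ be the probability that the first increment of a pair $\pi$ is $x$. If
$\pi(x)>0$, conditioning on this event and deleting the first step gives a pair
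$\pi_x$. By Zorn's lemma there is a minimal non-empty compact set $\cX$ of pairs that
is closed under these operations. Every action is, with positive probability, the
first action in some member of $\cX$. For a real function $G$ on $\cX$, put
\[
\cP_\theta G(\pi):=\sum\nolimits_x\pi(x)\,e^{\theta\cdot x}\,G(\pi_x)\ .
\]
We have a {\em maximum principle}: if $G$ is continuous, $\max G=0$ and
$G\leq\cP_\theta G$, then $G=0$. Indeed, the zero set of $G$ is compact and closed
under $\pi\mapsto\pi_x$.

For a vector $y$ indexed by the states of both MDPs, let $\Phi(\pi)$ and $\Psi(\pi)$
be its averages under the two initial distributions of $\pi$. We prove the following
by induction along the list. For each base point $\theta$ used so far there is a
vector $y$ of formal power series, positive at $\theta$, such that all tests used so
far at $\theta$ annihilate
\begin{equation}\label{eq:invariant}
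\Delta_ay\ \text{ for every action }a,\qquad\text{and}\qquad
\Phi(\pi)-\Psi(\pi)\ \text{ for every }\pi\in\cX .
\end{equation}
The constant terms of $y$ are chosen at the first test at $\theta$ and never changed.
This settles limit stages, since a system of linear equations, each in finitely many
unknowns, is solvable if all its finite subsystems are.

Let $T_\xi$ be the next test, with base point $\theta$. By (\ref{eq:perron}), the
earlier tests vanish on all basic chains of both MDPs. Hence
$T_\xi(\Lambda_M)\geq0$ for those of $\cA$, and $T_\xi(\Lambda_M)\leq0$ for those of
$\cB$.

Suppose that $T_\xi$ is the first test at $\theta$. By symmetry, assume that it is a
positive multiple of evaluation. Lemma~\ref{lem:potential}(a) gives a positive vector
$y$ with $(\Delta_ay)(\theta)$ non-negative in $\cA$ and non-positive in $\cB$. Thus
$\Phi\leq\cP_\theta\Phi$ and $\Psi\geq\cP_\theta\Psi$. Scale $y$ on $\cB$ so that
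$\max(\Phi-\Psi)=0$. The maximum principle gives $\Phi=\Psi$. Both inequalities are
then equalities, so $(\Delta_ay)(\theta)=0$ for all $a$.

Suppose that $T_\xi$ is a later test at $\theta$. If it vanishes on $I_\xi$, there is
nothing to prove. Otherwise fix $E\in I_\xi$ with $T_\xi(E)=1$. By
Lemma~\ref{lem:potential}(b) we may assume that $\delta_a:=T_\xi(\Delta_ay)$ is
non-negative in $\cA$ and non-positive in $\cB$. Put
\[
D(\pi):=T_\xi\bigl(\Phi(\pi)-\Psi(\pi)\bigr),\qquad H(\pi):=\Psi(\pi)(\theta)>0\ .
\]
Then $\cP_\theta H=H$. By Lemma~\ref{lem:leibniz}, $\cP_\theta D(\pi)-D(\pi)$ is the
expectation of $\delta_a$ for the first action in $\cA$, minus that for the first
action in $\cB$. So $D\leq\cP_\theta D$. With $\kappa=\max D/H$, the maximum principle
gives $D=\kappa H$. Hence $D=\cP_\theta D$, and all $\delta_a$ vanish. After
multiplying $y$ on $\cB$ by $1+\kappa E$, the test $T_\xi$ annihilates all series in
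(\ref{eq:invariant}).

This completes the induction. All tests therefore vanish on all basic chains of both
MDPs. These chains all receive the default verdict, a contradiction.
\qed
\end{proof}

Call a tail objective {\em uniform} if, in every MDP whose basic chains all have the
same winner under it, that player wins almost surely under every strategy.

\begin{lemma}\label{lem:uniform}
Every uniform tail objective is memoryless.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:lift} and symmetry it suffices to consider an MDP of Max. Call a
maximal end component {\em good} if it has a basic chain won by Max. Almost every run
eventually uses only the actions of one maximal end component. If that component is
not good, the run almost surely fails the objective. To see this, fix a finite history
ending in the component, change the strategy from there on so that it never leaves,
and apply uniformity. So the value is at most the maximal probability of reaching a
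good component. A memoryless strategy attains this bound. Outside the good components
it reaches them optimally~\cite{P94}. Inside each of them, it steers to a fixed basic
chain won by Max and stays there.
\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(b).}
Let $\Omega_+$ be the set of processes of MDPs whose basic chains all win, and define
$\Omega_-$ likewise for losing. There are countably many underlying graphs. For each,
the admissible probabilities form a Borel set by Lemma~\ref{lem:semialg}, and being a
play is a closed condition. So $\Omega_+$ and $\Omega_-$ are analytic sets of
measures. They are disjoint by Proposition~\ref{prop:disjoint}. By Lusin's separation
theorem~\cite[14.7]{Ke95}, some Borel set $\Omega$ contains $\Omega_+$ and is disjoint
from $\Omega_-$.

For an increment sequence $w$, record the frequencies of all finite words in each
prefix of $w$. The limit points of these vectors form a non-empty compact set of
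stationary measures. Let $m(w)$ be its lexicographically least element, for a fixed
enumeration of the words. The map $m$ is Borel and ignores finite prefixes. Hence
\[
W:=\{w\mid m(w)\in\Omega\}
\]
is a tail objective.

Consider any strategy in an MDP. Apply the strong law for bounded martingale
differences to each finite path ending in an action. Almost surely, every limit point
of the path frequencies of the run continues each such path with the correct
transition probabilities, and so is a play. Thus $m(w)$ is almost surely a process of
the MDP. It follows that $W$ has the prescribed winners and is uniform. It is a counter
objective because verdicts depend only on excursion laws, and it is memoryless by
Lemma~\ref{lem:uniform}.
\qed

\section{One counter}
\label{sec:one}

Let $d=1$, and let $\sigma_b=bz+(1-b)z^{-1}$ be the step of the simple random walk of
bias $b$.

\begin{lemma}\label{lem:bias}
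Under a consistent assignment, a non-flat chain of bias $b$ has the winner of
$\sigma_b$.
\end{lemma}

\begin{proof}
Let $\mu$ be an excursion law of the chain. Adding $\phi(u)-\phi(v)$ to the increment
of each transition from $u$ to $v$, for an integer function $\phi$, does not change
$\mu$. If $b=1$, shortest-path distances give a $\phi$ that makes all increments
non-negative. So $\mu$ is a walk with step $z=\sigma_1$. The case $b=0$ is symmetric.

Let $0<b<1$. The support of $\mu$ generates a group $k\Z$ as a monoid, and a suitable
$\phi$ makes all increments divisible by $k$. Let $\tau$ be the law of the walk with
step $\sigma_b$ that halts at $\pm k$. It has the winner of $\sigma_b$, and it has bias
$b$ by the gambler's ruin formula. The functions $\mu-1$ and $\tau-1$ have positive
second derivatives where finite. They have the same signs, and the same zeros with the
same multiplicities. By Lemma~\ref{lem:leibniz}, no list distinguishes them, and this
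remains true after dividing the increments by $k$. The assignment that gives
$\lambda(z)$ the winner of $\lambda(z^k)$ is consistent. Applying Section~\ref{sec:nec}
to it shows that $\mu$ and $\tau$ have the same winner.
\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:one}.}
Take a memoryless counter objective. By Lemma~\ref{lem:rules}(b), the set of $b$ for
which $\sigma_b$ wins is an interval, and so is its complement. Lemma~\ref{lem:bias}
determines the winners of non-flat chains. All flat chains have excursion law $1$. If
one interval is empty, then $z$ and $z^{-1}$ have the same winner, and so does their
product $1$. The assignment is then constant.

Conversely, the constant assignments are trivial to realise. By complementation, assume
that Max owns the upper interval. Suppose first that the cut is at $1/(1+e^\theta)$ for
a real $\theta$. Use the list
\[
\theta\Lambda(\theta),\ \pm\theta\Lambda'(\theta)\quad\text{if }\theta\neq0,
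\qquad\qquad
\Lambda(0),\ \Lambda'(0),\ \pm\Lambda''(0)\quad\text{if }\theta=0 .
\]
On a non-flat chain, the last test but one has the sign of the bias minus the cut. If
it vanishes, the last test has the chosen sign, which therefore selects the owner of
the cut. Flat chains have $\Lambda=0$ and receive the default. Now apply
Theorem~\ref{thm:main}(b).

If the cut is at $0$ or $1$, take the uniform objectives $W_n$ just constructed for
interior cuts tending to it. Each chain has the desired winner under $W_n$ for all
large $n$. An MDP has finitely many basic chains, so $\liminf_nW_n$ is uniform and has
the desired winners. Lemma~\ref{lem:uniform} finishes the proof.
\qed

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:semialg}}

The coefficients of $f=\det(I-A_M)\in\cL$ are polynomials in the transition
probabilities. Let $V_\xi$ be the set of positive probability assignments for which all
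tests before $T_\xi$ annihilate $f$. By Hilbert's basis theorem there are only finitely
many distinct sets $V_\xi$. Each has finitely many connected components, all
semialgebraic.

The Perron root is simple. So near a point where $\rho_M=1$, the function $f$ is a
positive analytic multiple of $1-\rho_M$. Hence the tests before $T_\xi$ annihilate
$\Lambda_M$ iff the assignment lies in $V_\xi$ and $\rho_M=1$ at all their base points.
For the same reason, each of the latter conditions is open and closed in $V_\xi$. The
assignments that are still tied therefore form a union of components of $V_\xi$, and
this set changes only finitely often. Each change is governed by a comparison of
$\rho_M(\theta)$ with $1$ or by the sign of $T_\xi(f)$. Both are semialgebraic
conditions.
\qed

\subsection{Proof of Lemma~\ref{lem:potential}}

(a) All rows are evaluated at $\theta$. Let $\Gamma y$ be the vector whose entry at $u$
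is the minimum of $A_ay$ over the actions at $u$. For $\eps>0$, Brouwer's theorem gives
a positive probability vector $y$ with $\Gamma y+\eps\mathbf 1=\kappa y$. The minimizing
actions contain a basic chain $M$, and on it $A_My\leq\kappa y$. So
$\kappa\geq\rho_M\geq1$. Letting $\eps\to0$ yields a non-zero $y\geq0$ with
$\Gamma y\geq y$. This part of the argument works in any MDP.

Choose such a $y$ with maximal support $S$, and suppose that some state is outside $S$.
Since $\Gamma y$ is also a solution, every state outside $S$ has an action that stays
outside $S$. All such actions form a sub-MDP. Take a non-zero solution $y'$ there and
extend it by zeros. For small $\eps>0$, the vector $y+\eps y'$ is a solution with larger
support, a contradiction.

For the reversed inequalities, work in one end component and define $\Gamma$ by maxima.
Brouwer's theorem, applied to the normalization of $y+\Gamma y$, gives a non-zero
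$y\geq0$ with $\Gamma y=\kappa y$. If $y$ vanishes at a state, then it vanishes at all
successors, so $y$ is positive. The maximizing actions contain a basic chain with
spectral radius $\kappa$. Hence $\kappa\leq1$.

(b) We may assume that $T_\xi(E)=1$ for some $E\in I_\xi$. Put
$\delta_a=T_\xi(\Delta_ay)$. Replacing $y$ by $y+tE$, for a real vector $t$, changes
$\delta_a$ to $\delta_a+(\Delta_at)(\theta)$. Suppose that no $t$ makes all these numbers
non-negative. By Farkas' lemma there are weights $w_a\geq0$ with
\[
\sum\nolimits_aw_a\,\bigl(A_a(\theta)-e_{u(a)}^{T}\bigr)=0
\qquad\text{and}\qquad\sum\nolimits_aw_a\delta_a<0\ ,
\]
where $u(a)$ is the state of $a$. The numbers $w_ay_{u(a)}(\theta)$ form a stationary flow
in the MDP with probabilities $A_a(\theta)_v\,y_v(\theta)/y_{u(a)}(\theta)$. Every
stationary flow is a non-negative combination of the flows of basic chains~\cite{P94}, and
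for a basic chain the weights $w$ form its left Perron vector. So some basic chain $M$ has
$\ell(\theta)\,\delta<0$. By (\ref{eq:perron}) and Lemma~\ref{lem:leibniz},
$T_\xi(\Lambda_M)<0$, a contradiction. For the reversed inequalities, use $-T_\xi$.
\qed

\subsection{Proof of Theorem~\ref{thm:complexity}}

We first decide in polynomial time whether all basic chains of an MDP win. Process the
tests in order. We maintain a disjoint union of end components whose basic chains are
exactly those on which all earlier tests vanish. Initially these are the maximal end
components. For each base point used so far, we also maintain a vector $y$ of truncated
power series, positive there, such that the earlier tests at that point annihilate every
$\Delta_ay$.

For the next test, solve the linear inequalities of Lemma~\ref{lem:potential}. In case~(a)
the unknown is $y\geq\mathbf 1$, and the direction of the inequalities is given by the sign
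of the test. In case~(b) the unknown is the vector $t$ above. All data are rational. If
there is no solution, then some basic chain loses. If there is one, then by
(\ref{eq:perron}) the test is non-negative on every remaining basic chain, and it vanishes
iff the inequalities of all actions of that chain are tight. Update $y$, keep only the
tight actions, and recompute the maximal end components. At the end, all basic chains win
iff nothing remains or the default is Max. The number of rounds is fixed, so all numbers
have polynomial size. Whether all basic chains lose is decided symmetrically.

We can therefore find the good components in the proof of Lemma~\ref{lem:uniform}. The
value of an MDP is then a maximal reachability probability, or one minus such a
probability, and is computed by linear programming. In a game, as in~\cite{BBE10}, a
memoryless optimal strategy of either player certifies the corresponding bound on the
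value, which is checked by solving the remaining MDP.
\qed

\end{document}
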